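# Parameter-Free Fast Rates on Every Interval under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradient noise with only a finite conditional $p$th moment, existing parameter-free interval guarantees grow like $n^{1/p}$ in the interval length $n$, however curved the losses are. We give one learner that also adapts to curvature. For $1<p<2$, on every fixed interval $I$ where the losses are $\mu$-strongly convex, it achieves

$$
\mathbb E\operatorname{Regret}_I(u)\le \frac{C_p}{\mu}\Big[G^2\log(2T)+\sigma^2n^{2/p-1}\Big(\log\frac{2T\log(2T)}{n}\Big)^{2-2/p}\Big].
$$

It is told none of $G,\sigma,p,\mu,I$. The same decisions give rates for moving comparators, higher-order growth, and losses without curvature. Lower bounds match the exponents of the interval length and the path length in the noise terms. They also match the interval logarithm for learners with a near-optimal full-horizon guarantee. The main tool is a sleeping master whose total wealth never increases. Large losses are paid from calibrated reserves, and only logarithmically many observations of each magnitude are discarded.

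## I. Introduction

With exact gradients, strong convexity reduces regret from $\sqrt n$ to a logarithm. A learner can obtain this gain without knowing the curvature or when it is present [13, 17]. Heavy tails obstruct these methods. Their scale-adaptive versions pay for the largest observed gradient, and that term alone can be as large as the regret for losses with no curvature.

Aggarwal [2] removed this term from interval regret by calibrating a penalty against the observed noise. That penalty is proportional to the domain diameter, so the guarantee does not improve as the learner approaches the comparator. We ask whether fast rates survive when the noise law, the curvature, and the evaluation interval are all unknown.

Write $D$ for the diameter, $G$ for the bound on the mean subgradient $v_t$, and $\sigma^p$ for the bound on the conditional noise moment. For an interval $I$ of length $n$ with comparator path length $P_I$, put

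$$
\rho=\frac{p-1}{p},\qquad L=\log(2T),\qquad K_n=\log\frac{2LT}{n},\qquad \Lambda_I=1+\frac{P_I}{D}.
$$

The benchmark for convex losses is $\mathcal B_I(q)=GD\sqrt{nq}+\sigma Dn^{1/p}q^\rho$. The parameter-free bound of [2] is $O(\mathcal B_I(\Lambda_I+L^2))$.

**Main result and its significance.** Let $\bar D_I^2=n^{-1}\mathbb E\sum_{t\in I}\|x_t-u\|^2$ be the learner's mean squared distance from a fixed comparator. For $p<2$, Theorem 4.4 gives

$$
\mathbb E\sum_{t\in I}\langle v_t,x_t-u\rangle\le C_p\Big[\bar D_I\big(G\sqrt{nL}+\sigma n^{1/p}K_n^\rho\big)+(G+\sigma)DL\Big].\tag{1.1}
$$

The diameter now multiplies only a logarithm. Under strong convexity, (1.1) yields the noise rate $n^{2/p-1}$.

At $p=3/2$ this rate is $n^{1/3}$, compared with $n^{2/3}$ in [2]. To our knowledge, the best earlier online rate without tuning to the noise was $n^{2-p}=n^{1/2}$, for a prescribed window and known curvature [9].

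**Technical novelty: calibration with conserved wealth.** The master of [2] lets its log-potential grow by $O(L^2)$ while it learns its penalties. Ours keeps a reserve for each dyadic gradient magnitude. An expert that could not survive an observation of that magnitude pays a premium proportional to its distance from the played point. If the reserve is too small when such an observation arrives, the round is void. Total wealth never increases, so miscalibration appears as a count of void rounds for each magnitude.

**Technical novelty: pricing discarded rounds by distance.** A discarded gradient may be huge, so its realized cost gives no fast rate. Its conditional expectation is small, however, and the distance to the comparator is predictable. Lemma 3.2 turns a count of discards into a bound on the squared bias, which curvature absorbs. The same lemma yields a base learner with no clipping threshold.

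**Contributions.**

1. **Fast rates under unknown heavy tails.** Theorem 4.4 and its corollaries cover strong convexity, higher-order growth, and moving comparators with one algorithm. For convex losses and $p<2$, the cost $L^2$ of [2] falls to $\log(T/n)+O(\log\log T)$.
2. **A distance-sensitive sleeping master.** Theorem 4.3 applies to arbitrary predictable experts.
3. **Lower bounds.** Theorem 5.1 establishes the noise exponents and the power of the interval logarithm.

## II. Related Work

**Curvature and universality.** Logarithmic regret for strongly convex losses is due to Hazan, Agarwal, and Kale [7]. MetaGrad [13] and Maler [14] adapt to unknown curvature. We use their rate-weighted mixture and their quadratic surrogate centered at the played point. Versions for an unknown gradient bound [10, 18] retain a term of order $D\max_t\|g_t\|$, whose expectation can be of order $\sigma DT^{1/p}$ here.

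**Interval and dynamic regret.** Starting an expert at every round goes back to Hazan and Seshadhri [8]. Zhang et al. [17] adapt to intervals and curvature together under bounded gradients. Baby and Wang [3] obtain the strongly convex rate $n^{1/3}P^{2/3}$ by partitioning time into pieces of small comparator movement, as we also do. The relation between the two regret notions is examined in [15].

**Heavy tails and aggregation.** For one fixed strongly convex objective, clipping tuned to the noise attains the optimal error $T^{-2\rho}$ [16]. Liu [9] analyzes unclipped online methods. Moulin et al. [11] identify the maximum-loss obstruction for experts with finite variance, and Shibukawa and Ito [12] also study expert advice with heavy-tailed losses.

The closest work is [2]. From it we take the doubling counter and its exponential test, the scale phases, and the ternary oracle and change of measure in the lower bound. Our wealth update is of Prod type [4, 6]. Discarding the first observations of each magnitude is related to clipping at the running maximum [5].

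**Table I.** Noise terms for fixed $1<p<2$, omitting $G,\sigma,\mu,D$.

| Result | Losses | Evaluation | Supplied | Noise term |
|---|---|---|---|---|
| Liu [9] | Strongly convex | Full horizon, static | $\mu$ | $T^{2-p}$ |
| Aggarwal [2] | Convex | Intervals, moving | None | $n^{1/p}(\Lambda_I+L^2)^\rho$ |
| Corollary 4.7 | Convex | Intervals, moving | None | $n^{1/p}(\Lambda_I+K_n)^\rho$ |
| Corollary 4.5 | Strongly convex | Intervals, static | None | $n^{2/p-1}K_n^{2\rho}$ |
| Corollary 4.5 | Strongly convex | Intervals, moving | None | $n^{2/p-1}L^{2\rho}+n^{\frac1{2p-1}}(P_IL)^{\frac{2p-2}{2p-1}}$ |

## III. Setup and Information Model

The learner knows $T\ge2$ and a closed convex set $\mathcal X\subset\mathbb R^d$ of diameter $D\in(0,\infty)$. The decision $x_t$ and the convex loss $\ell_t$ are $\mathcal F_{t-1}$-measurable. Each loss has a measurable subgradient selection bounded by $G$ on $\mathcal X$, with value $v_t$ at $x_t$. The only feedback is one $\mathcal F_t$-measurable vector $g_t=v_t+\epsilon_t$ satisfying

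$$
\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\epsilon_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p,\qquad 1<p\le2.\tag{3.1}
$$

Put $\Gamma=G+\sigma$, which we assume positive. The symbol $C$ denotes an absolute constant, and $C_p$ a constant depending only on $p$.

Intervals and comparator paths are deterministic. We write $\operatorname{Regret}_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u_t)]$, and $P_I$ sums $\|u_{t+1}-u_t\|$ over consecutive rounds of $I$. For $\mu>0$ define the *offset regret*

$$
\mathcal R_I^\mu(u)=\mathbb E\sum_{t\in I}\Big[\langle v_t,x_t-u_t\rangle-\frac\mu2\|x_t-u_t\|^2\Big].
$$

If the losses on $I$ are $\mu$-strongly convex, then

$$
\mathbb E\operatorname{Regret}_I(u)\le\mathcal R^\mu_I(u)\le \frac{nG^2}{2\mu},\qquad \mu D\le2G.\tag{3.2}
$$

The last inequality is strong monotonicity of the subgradients at the ends of a diameter. The noise complexity is

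$$
\Psi(n,K)=\begin{cases}n^{2/p-1}K^{2\rho},&p<2,\\ (K+\log n)\log(2n),&p=2.\end{cases}
$$

Until Theorem 4.4, and in the appendices, we rescale to $D=1$. This replaces $(G,\sigma,\mu,P_I)$ by $(GD,\sigma D,\mu D^2,P_I/D)$.

**Magnitude classes.** The class $\lambda_t$ of round $t$ is the least element of $2^{\mathbb Z}$ that is at least $\|g_t\|$. Set $\lambda_t=0$ if $g_t=0$. For $\lambda\in2^{\mathbb Z}$ let

$$
\bar q_\lambda=1\quad(\lambda<4\Gamma),\qquad \bar q_\lambda=(4\sigma/\lambda)^p\quad(\lambda\ge4\Gamma).
$$

If $\lambda_t\ge4\Gamma$, then $\|\epsilon_t\|>\lambda_t/4$. Hence (3.1) gives

$$
\sum_{\lambda\ge4\Gamma}\frac{\Pr(\lambda_t=\lambda\mid\mathcal F_{t-1})}{\bar q_\lambda}\le1,\qquad \Pr(\lambda_t=\lambda\mid\mathcal F_{t-1})\le\bar q_\lambda\ \text{ for all }\lambda.\tag{3.3}
$$

Classes with $\bar q_\lambda=0$ almost surely never occur and are omitted.

Given $1\le K\le n$, put $\lambda_*=4\sigma(n/K)^{1/p}$. A class is *low* if $\lambda<4\Gamma$, *middle* if $4\Gamma\le\lambda\le\lambda_*$, and *high* otherwise. These labels are used only in the analysis. Define

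$$
\bar Q=\sum_{\text{low, middle}}\lambda^2\bar q_\lambda,\qquad \bar\beta=\sum_{\text{high}}\lambda\bar q_\lambda.
$$

**Lemma 3.1 (Class sums).** *For $1\le K\le n$,*

$$
\sum_{\text{middle}}\lambda^2\bar q_\lambda\Big(K+\log\frac{\lambda_*}{\lambda}\Big)+n\bar\beta^2\le C_p\sigma^2\Psi(n,K).
$$

*Moreover, $K\bar Q\le C_p[G^2K+\sigma^2\Psi(n,K)]$ and $\sum_\lambda\lambda\bar q_\lambda\le C_p\Gamma$.*

These geometric sums are evaluated in Appendix A.

**Lemma 3.2 (Cost of discarded rounds).** *Let $\mathcal V$ be a random set of rounds, and let $k_\lambda$ be its expected number of rounds of class $\lambda$. Let $d_t\in[0,1]$ be predictable and nonzero on at most $n$ rounds. For every $\gamma>0$,*

$$
\mathbb E\sum_{t\in\mathcal V}\|g_t\|d_t\le\gamma\,\mathbb E\sum_td_t^2+\sum_{\text{low}}\lambda k_\lambda+\frac1{2\gamma}\Big[\sum_{\text{middle}}\lambda^2\bar q_\lambda k_\lambda+n\bar\beta^2\Big].
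$$

*Proof.* The low classes contribute at most $\sum_{\text{low}}\lambda k_\lambda$. Put $P_{t,\lambda}=\Pr(t\in\mathcal V,\lambda_t=\lambda\mid\mathcal F_{t-1})$ and $m_t=\sum_{\text{middle}}\lambda P_{t,\lambda}$. By predictability, the other classes contribute at most $\mathbb E\sum_t(m_t+\bar\beta)d_t$.

Cauchy–Schwarz and (3.3) give $m_t^2\le\sum_{\text{middle}}\lambda^2\bar q_\lambda P_{t,\lambda}$, and $\mathbb E\sum_tP_{t,\lambda}=k_\lambda$. On the rounds with $d_t>0$, apply $ad\le\gamma d^2/2+a^2/(2\gamma)$ with $a=m_t$ and with $a=\bar\beta$. ∎

**Base trajectories.** Fix a start $s$ and a parameter $\mu>0$, and write $\tau=t-s+1$. Set $\tilde g_t=g_t$ if at least two rounds of $[s,t-1]$ have class $\lambda_t$. Otherwise set $\tilde g_t=0$. The *trimmed trajectory* is

$$
y_s=x_s,\qquad y_{t+1}=\Pi_{\mathcal X}\Big(\frac{(\tau-1)y_t+x_t}{\tau}-\frac{\tilde g_t}{2\mu\tau}\Big).\tag{3.4}
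$$

**Proposition 3.3 (Base comparison).** *Let $J=[s,e]$ have length at most $m$, and put $\Delta_t=(\mu\tau\,\mathbb E\|y_{t+1}-u_t\|^2)^{1/2}$. For any predictable decisions $x_t$,*

$$
\begin{aligned}
&\mathbb E\sum_{t\in J}\Big[\langle v_t,y_t-u_t\rangle+\frac\mu6\|x_t-y_t\|^2-\frac{7\mu}6\|x_t-u_t\|^2\Big]\\
&\quad\le C_p\Big[\frac{G^2\log(2m)+\sigma^2\Psi(m,1)}{\mu}+\Gamma\Big]-\Delta_e^2+2\sqrt{\mu m}\,P_J\max_{t\in J}\Delta_t+\mu mP_J^2 .
\end{aligned}
$$

The proof is in Appendix A. The proposition already settles the case of a prescribed window with known curvature $\mu$. Play $x_t=y_t$, with parameter $\mu/3$ in (3.4). For $p<2$, (3.2) then gives static regret at most $C_p[G^2\log(2n)+\sigma^2n^{2/p-1}]/\mu$, with no knowledge of the noise.

**Experts and prior.** In general, the master has a finite pool of experts $i$ with prior masses $\pi_i>0$ and predictable availability. An awake expert offers a predictable point $y_{t,i}^\mu\in\mathcal X$ for each $\mu\in2^{\mathbb Z}$. This point need not depend on $\mu$. For a sleeping expert we write $y^\mu_{t,i}=x_t$.

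Let $N=\lceil\log_2T\rceil$. The interval learner has $N+2$ experts for each start $s\in[T]$:

- the trimmed trajectory (3.4), awake from round $s+1$;
- for each $0\le j\le N$, projected AdaGrad restarted at $s,s+2^j,s+2\cdot2^j,\ldots$, awake from round $s$. Its step size is $D/\sqrt{2V}$, where $V$ is the sum of squared gradient norms observed in the current block.

Each of these experts has mass

$$
\pi_s=\frac1{(N+1)(N+2)}\sum_{0\le l\le N:\ 2^l\mid s-1}\frac1{\lceil T/2^l\rceil}.
$$

The masses sum to one, and

$$
\log(1/\pi_s)\le\log(2T/2^l)+C\log(2L)\quad\text{whenever }2^l\mid s-1,\ l\le N.\tag{3.5}
$$

In particular, $\log(1/\pi_s)\le CL$ for every $s$.

## IV. Algorithm and Curvature-Adaptive Guarantees

### A. The sleeping master

The master keeps a scale $b$, initially zero. A *phase* is a maximal run of rounds that begin with the same scale. For $b>0$ let

$$
\mathcal G=\{b2^l:\ l\in\mathbb Z,\ |l|\le\lceil10\log_2(4T)\rceil\}.
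$$

A *record* is a triple $k=(i,\mu,\eta)$ with $\mu\in\mathcal G$ and $1/(4\eta)\in\mathcal G$. Write $\eta_k$ for its rate and $y_k=y^\mu_{t,i}$ for its current point. Each phase starts with wealths $W_k=\pi_i/(2|\mathcal G|^2)$ and reserves $A_\lambda=1/(2|\mathcal G|)$ for $\lambda\in\mathcal G$. When $b=0$, the grid is empty.

Each class also has a frequency guess $q_\lambda$ and a counter $Z_\lambda$. Both start at zero and persist across phases. They stay zero until the class is observed, so only finitely many are stored.

**Algorithm 1 (Sleeping master with reserves).** On round $t$:

1. **Predict.** Put $\beta=\sum_\lambda\lambda q_\lambda$. A record is *active* if its expert is awake and $24\eta_k\beta\le1$. Play
$$x_t=\frac{\sum_{k\text{ active}}W_k\eta_ky_k}{\sum_{k\text{ active}}W_k\eta_k},$$
or a fixed point of $\mathcal X$ if no record is active.

2. **Compute premiums.** Put $\theta_k=\eta_k\|x_t-y_k\|$ for active records and $\theta_k=0$ for the others. For $\lambda\in\mathcal G$ define
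$$\xi_{k,\lambda}=\lambda\theta_k\mathbf 1\{\lambda\theta_k>\tfrac14\},\qquad \omega_\lambda=\min\Big\{1,\frac{2\sum_kW_k\xi_{k,\lambda}}{A_\lambda}\Big\}.$$
Put $\omega_\lambda=0$ for $\lambda\notin\mathcal G$. The premium of record $k$ is $c_k=6\sum_{\lambda\in\mathcal G}q_\lambda\xi_{k,\lambda}$.

3. **Observe $g_t$.** The round is *void* if $\|g_t\|>b$ or $\omega_{\lambda_t}=1$. Put $z_k=\eta_k\langle g_t,x_t-y_k\rangle$ if the round is not void, $k$ is active, and $\lambda_t\theta_k\le1/4$. Otherwise put $z_k=0$.

4. **Update.** With $E_\lambda=\mathbf 1\{\lambda_t=\lambda\}$, set
$$W_k\leftarrow W_k(1+z_k-c_k),\quad A_\lambda\leftarrow A_\lambda2^{\omega_\lambda(2q_\lambda-E_\lambda)},\quad Z_\lambda\leftarrow Z_\lambda+\omega_\lambda(E_\lambda-q_\lambda).$$

5. **Calibrate.** Whenever $Z_\lambda>3$, set $q_\lambda\leftarrow\max\{2q_\lambda,2^{-N}\}$ and $Z_\lambda\leftarrow0$.

6. **Rescale.** If $\|g_t\|>b$, let $b$ be the least power of two that is at least $T\|g_t\|$, and start a new phase.

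Always $|z_k|\le1/4$ and $0\le c_k\le1/4$, so wealths stay positive. A counter cannot rise once $q_\lambda=1$, so $q_\lambda\le1$.

The base trajectories receive every observation, including those of void rounds. A trajectory whose parameter newly enters the grid is computed from the stored history. The learner makes one gradient query per round and uses polynomially many arithmetic operations and projections.

### B. Calibration inequalities and the local theorem

Let $q_\lambda^*$ be the final, and hence largest, value of $q_\lambda$.

**Lemma 4.1 (Conservation and the void count).** *On every sample path, $\sum_kW_k+\sum_\lambda A_\lambda\le1$ after each update. Over the whole run, the number of void rounds of class $\lambda$ is at most*

$$
C\big[\log(2L)+\log(1+Tq_\lambda^*)\big].
$$

*Proof.* The choice of $x_t$ gives $\sum_{k\text{ active}}W_k\eta_k\langle g_t,x_t-y_k\rangle=0$.

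Consider a round that is not void. If $\lambda_t\notin\mathcal G$, then $\lambda_t<\min\mathcal G$. No record then has $\lambda_t\theta_k>1/4$, so $\sum_kW_kz_k=0$. If $\lambda_t\in\mathcal G$, the terms omitted from $\sum_kW_kz_k$ have total absolute value at most $\sum_kW_k\xi_{k,\lambda_t}=\omega_{\lambda_t}A_{\lambda_t}/2$. On a void round all $z_k$ vanish. In every case,

$$
\sum_kW_kz_k\le\tfrac12\sum_\lambda E_\lambda\omega_\lambda A_\lambda,\qquad \sum_kW_kc_k\ge3\sum_\lambda q_\lambda\omega_\lambda A_\lambda .
$$

By convexity of the exponential,

$$
2^{\omega(2q-E)}\le(1+3\omega q)(1-\omega E/2)\le1+3\omega q-\omega E/2 .
$$

The total of wealths and reserves therefore cannot increase from its initial value one.

Now fix $\lambda$. Each rescaling multiplies $b$ by more than $T$, so $\lambda\in\mathcal G$ in at most $C$ phases. In each such phase, $A_\lambda\le1$ gives $\sum\omega_\lambda(2q_\lambda-E_\lambda)\le\log_2(2|\mathcal G|)$.

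The guess $q_\lambda$ is raised $M\le\log_2(1+4Tq_\lambda^*)$ times, and the counter never exceeds four. Hence $\sum_t\omega_\lambda(E_\lambda-q_\lambda)\le4(M+1)$, and

$$
\sum_t\omega_\lambda E_\lambda=2\sum_t\omega_\lambda(E_\lambda-q_\lambda)+\sum_t\omega_\lambda(2q_\lambda-E_\lambda)\le8(M+1)+C\log(2L).
$$

A void round of class $\lambda$ either contributes one to this sum or causes a rescaling. The latter happens at most once, since it leaves $b>\lambda$. ∎

**Lemma 4.2 (Moments of the guesses).** *For every class, $\mathbb E(q_\lambda^*)^2\le C\bar q_\lambda^2$.*

*Proof.* Consider the rounds during which the guess equals some $q\ge3\bar q_\lambda$, and put $\gamma=\log(q/\bar q_\lambda)\ge1$. The weight $\omega_\lambda\in[0,1]$ is predictable, so (3.3) gives

$$
\mathbb E[\exp(\gamma\omega_\lambda E_\lambda)\mid\mathcal F_{t-1}]\le1+\omega_\lambda\bar q_\lambda\exp(\gamma)\le\exp(\gamma\omega_\lambda q).
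$$

Thus $\exp(\gamma Z_\lambda)$ is a nonnegative supermartingale on these rounds, starting at one. By the maximal inequality, the guess doubles with probability at most $(\bar q_\lambda/q)^3$.

Reaching the first positive value $2^{-N}$ requires at least three rounds of class $\lambda$. This has probability at most $(T\bar q_\lambda)^3\le(2^N\bar q_\lambda)^3$.

Hence $\Pr(q_\lambda^*\ge x)\le(2\bar q_\lambda/x)^3$ for every attainable value $x\ge6\bar q_\lambda$. Multiply by $x^2$ and sum over these dyadic values. ∎

**Theorem 4.3 (Distance-sensitive sleeping aggregation).** *Fix an expert $i$, a parameter $\mu\in2^{\mathbb Z}$, and $e,n\in[T]$. Suppose that $i$ is almost surely awake on at most $n$ of the rounds $1,\ldots,e$. For every $K\ge K_n+\log(1/\pi_i)$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t\le e}\Big[\langle v_t,x_t-y^\mu_{t,i}\rangle-\frac\mu6\|x_t-y_{t,i}^\mu\|^2\Big]\le C_p\Big[\frac{G^2K+\sigma^2\Psi(n,K)}{\mu}+\Gamma(K+L)\Big].
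$$

**Proof structure.** Conservation bounds the log-wealth of every record on every path. We may therefore choose the learning rate after seeing the final guesses. Premiums for low and middle classes are quadratic in the distance and are absorbed by the offset. Premiums for high classes are small and linear in the distance. Lemma 3.2 pays for the void rounds. Appendix B gives the details.

As an example, consider online regression with $M$ arbitrary predictors in $[0,1]$. Suppose the labels have conditional means in $[0,1]$ and conditional central $p$th moments at most $\sigma^p$, with $p<2$. Under the uniform prior, the expected excess square loss relative to each predictor is at most

$$
C_p\big[(1+\sigma)\log(2MT)+\sigma^2T^{2/p-1}\log^{2\rho}(2LM)\big].
$$

### C. Interval regret, curvature, and movement

We now state results for a general diameter $D$.

**Theorem 4.4 (Offset regret on every interval).** *Run Algorithm 1 with the interval experts of Section III. Under (3.1), the following hold for every fixed interval $I$ of length $n$ and every $\mu>0$.*

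*(a) For every constant comparator,*

$$
\mathcal R^\mu_I(u)\le C_p\Big[\frac{G^2L+\sigma^2\Psi(n,K_n)}{\mu}+\Gamma DL\Big].
$$

*(b) For every comparator path and every integer $m\in[1,n]$,*

$$
\mathcal R^\mu_I(u)\le C_p\Big[\frac nm\Big(\frac{G^2L+\sigma^2\Psi(m,L)}{\mu}+\Gamma DL\Big)+\frac{\mu m^2P_I^2}{n}\Big].
$$

*The learner uses none of $G,\sigma,p,\mu,I,P_I$.*

*Proof.* Take $D=1$ and a power of two $\mu'\in(\mu/6,\mu/3]$. Let $J=[s,e]$ have length at most $m$, and put $K=K_m+\log(1/\pi_s)\le CL$. Add Theorem 4.3 and Proposition 3.3 for the trimmed trajectory with start $s$ and parameter $\mu'$. The terms in $\|x_t-y_t\|^2$ cancel, and $7\mu'/6\le\mu/2$. Therefore

$$
\mathcal R_J^\mu(u)\le U(m,K)-\Delta_e^2+2\sqrt{\mu'm}\,P_J\max_{t\in J}\Delta_t+\mu'mP_J^2,\tag{4.1}
$$

where $U(m,K)=C_p[(G^2L+\sigma^2\Psi(m,K))/\mu+\Gamma L]$.

**Constant comparators.** For $p=2$, apply (4.1) to $I$. This suffices because $K_n+\log n\ge L$.

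For $p<2$, put $h=nL^{-1/(1-2\rho)}$, and let $2^l$ be the largest power of two that is at most $\max\{1,h\}$. Let $s'$ be the first round of $I$ with $2^l\mid s'-1$. Split $I$ into the part $I_1$ before $s'$ and the remainder $I_2$.

The piece $I_1$ is empty or has length at most $h$, so $\Psi(|I_1|,CL)\le Cn^{2/p-1}$. On $I_2$ take $m=n$, for which (3.5) gives $K\le C_pK_n$. Adding (4.1) for the two pieces proves (a).

**Moving comparators.** Put $U=U(m,CL)$. We show by induction on $|J|\le m$ that

$$
\mathcal R^\mu_J(u)\le3U+3\mu'mP_J^2.\tag{4.2}
$$

The numbers $\Delta_t$ are deterministic. Let $e'$ maximize them over $J$, with maximum $\Delta$. If $\Delta^2\le2U$, then (4.1) is at most $U+\Delta^2+2\mu'mP_J^2$, which proves (4.2).

Otherwise apply (4.1) to $J'=[s,e']$:

$$
\mathcal R^\mu_{J'}(u)\le U-\Delta^2/2+3\mu'mP_{J'}^2\le3\mu'mP_{J'}^2 .
$$

If $J''=J\setminus J'$ is nonempty, apply the induction hypothesis to it. Since $P_{J'}^2+P_{J''}^2\le P_J^2$, (4.2) follows.

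Finally, cut $I$ greedily into maximal pieces of length at most $m$ and path length at most $P_Im/n$. Each piece but the last either has length $m$, or has movement exceeding $P_Im/n$ when its outgoing step is included. There are thus at most $3n/m$ pieces. Summing (4.2) proves (b). ∎

Optimizing part (a) over $\mu$ gives

$$
\mathbb E\sum_{t\in I}\langle v_t,x_t-u\rangle\le C_p\big[n\varphi\bar D_I+\Gamma DL\big],\qquad \varphi^2=\frac{G^2L+\sigma^2\Psi(n,K_n)}{n}.\tag{4.3}
$$

For $p<2$ this is (1.1).

**Corollary 4.5 (Strong convexity).** *If the losses on $I$ are $\mu$-strongly convex, every constant comparator satisfies*

$$
\mathbb E\operatorname{Regret}_I(u)\le\frac{C_p}{\mu}\big[G^2L+\sigma^2\Psi(n,K_n)\big].
$$

*If also $p<2$, then with $\nu=\mu P_IL/n$ every comparator path satisfies*

$$
\mathbb E\operatorname{Regret}_I(u)\le\frac{C_p}{\mu}\Big[G^2L+\sigma^2n^{2/p-1}L^{2\rho}+nG^{4/3}\nu^{2/3}+n\sigma^{\frac2{1+\rho}}\nu^{\frac{2\rho}{1+\rho}}\Big].
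$$

*Proof.* If $n<L$, both claims follow from (3.2). Suppose $n\ge L$. Then $K_n\le L\le n$, so $L\le K_n+\log n\le C_p\Psi(n,K_n)$. Also $\Gamma D\le3(G^2+\sigma^2)/\mu$ by (3.2). Theorem 4.4(a) now gives the first claim.

For every $x\ge L/n$,

$$
\mathbb E\operatorname{Regret}_I(u)\le\frac{C_pn}{\mu}\big[G^2x+\sigma^2x^{2\rho}+\nu^2/x^2\big].
$$

For $x\le1$ this is Theorem 4.4(b) with $m=\lceil L/x\rceil$. For $x>1$ it follows from (3.2). Choose $x=\max\{L/n,\min\{(\nu/G)^{2/3},(\nu/\sigma)^{1/(1+\rho)}\}\}$, omitting the last entry if $\sigma=0$. ∎

**Corollary 4.6 (Higher-order growth).** *Let $\kappa\ge2$, $\gamma>0$, and $u\in\mathcal X$. Suppose that one of the following holds throughout $I$:*

- *growth: $\ell_t(x_t)-\ell_t(u)\ge\gamma\|x_t-u\|^\kappa$;*
- *uniform convexity: $\ell_t(x_t)-\ell_t(u)\le\langle v_t,x_t-u\rangle-\gamma\|x_t-u\|^\kappa$.*

*Then $\mathbb E\operatorname{Regret}_I(u)\le C_p[n(\varphi^\kappa/\gamma)^{1/(\kappa-1)}+\Gamma DL]$.*

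*Proof.* In both cases, (4.3) and Jensen's inequality bound the expected regret by $2C_p[n\varphi\bar D_I+\Gamma DL]-\gamma n\bar D_I^\kappa$. In the first case, this uses the identity $\operatorname{Regret}=2\operatorname{Regret}-\operatorname{Regret}$. Maximize over $\bar D_I$, noting that $\kappa/(\kappa-1)\le2$. ∎

**Corollary 4.7 (No curvature).** *For $p<2$ and every comparator path, $\mathbb E\operatorname{Regret}_I(u)\le C_p\mathcal B_I(\Lambda_I+K_n)$.*

*Proof.* If $n<L$, then $K_n>n$ and the bound $GDn$ suffices. Otherwise use the pieces $I_1,I_2$ from the proof of Theorem 4.4.

On a block or block prefix $B$, AdaGrad has linearized regret at most $\sqrt2(D+P_B)(\sum_{t\in B}\|g_t\|^2)^{1/2}$. The square root has expectation at most $G\sqrt{|B|}+\sigma|B|^{1/p}$; see [1] and [2, Appendix A]. On a piece $J$, choose the restart length $2^j\in(|J|/(2\Lambda_J),|J|/\Lambda_J]$. Summing over blocks gives base regret at most $C\mathcal B_J(\Lambda_J)$.

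In Theorem 4.3, bound the distances by $D$ and optimize over dyadic $\mu$. The master's cost on the two pieces is at most $C_p[\mathcal B_I(K_n)+\Gamma DL]$. The last term is absorbed because $L\le K_n+\log n\le2\sqrt{nK_n}\le2n^{1/p}K_n^\rho$. ∎

## V. The Statistical Cost of Interval Adaptation under Curvature

The bounds below apply to any learner, including a randomized one that knows $G,\sigma,p,\mu$. They adapt the oracle and testing argument of [2] to quadratic losses. The static exponent in part (a) agrees with the stochastic lower bound of [16].

**Theorem 5.1 (Lower bounds).** *Let $0<\sigma\le\mu D\le G$, and consider $\mu$-strongly convex instances satisfying (3.1). There is an absolute constant $c>0$ for which the following hold.*

*(a) For every interval $I$ of length $n$ and every $0\le P\le\sigma n/\mu$, some instance and some path with $P_I\le P$ satisfy*

$$
\mathbb E\operatorname{Regret}_I(u)\ge\frac c\mu\Big[\sigma^2n^{2/p-1}+n\sigma^{\frac2{1+\rho}}(\mu P/n)^{\frac{2\rho}{1+\rho}}\Big].
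$$

*(b) Suppose that the learner's expected full-horizon static regret is always at most $C_0\sigma^2T^{2/p-1}/\mu$, where $C_0\ge1$. If $(T/n)^\rho\ge256C_0$ and $n\ge\log(T/n)$, then some instance, some interval of length $n$, and some constant comparator satisfy*

$$
\mathbb E\operatorname{Regret}_I(u)\ge\frac{c\,\sigma^2}{\mu}\,n^{2/p-1}\log^{2\rho}(T/n).
$$

*Proof.* **Instances.** Let $x_c$ be the midpoint and $w$ the unit direction of a diameter. For $q\in(0,1]$ and signs $\zeta_t$, put

$$
u_t=x_c+\zeta_t\frac{\sigma q^\rho}{8\mu}w,\qquad \ell_t(x)=\frac\mu2\|x-u_t\|^2,\qquad g_t=\mu(x_t-x_c)-Y_tw.
$$

The $Y_t$ are independent. With $a=\sigma/(4q^{1/p})$, they take the values $\zeta_ta,-\zeta_ta,0$ with probabilities $3q/4,q/4,1-q$.

The oracle is unbiased, the gradients are bounded by $\mu D\le G$, and the central moment is at most $2^pqa^p\le\sigma^p$. The two laws of $Y_t$ have relative entropy $(q/2)\log3\le q$.

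Regard the sign of $\langle w,x_t-x_c\rangle$, with ties broken positively, as a guess of $\zeta_t$. Each round has nonnegative regret against $u_t$. A wrong guess costs at least $\delta=\sigma^2q^{2\rho}/(128\mu)$.

**Part (a).** Let $k=\max\{1,\lceil n(\mu P/(\sigma n))^{1/(1+\rho)}\rceil\}\le n$ and $q=k/(4n)$. Divide $I$ into $k$ blocks of length at most $2n/k$, and give the blocks independent uniform signs. Fix the signs outside $I$.

The path length is at most $\sigma(k-1)(k/n)^\rho/(4\mu)\le P$. The two laws of a block have relative entropy at most $1/2$. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. Some fixed signs therefore force regret at least $n\delta/4$, which has the stated order.

**Part (b).** Put $h=(\rho/4)\log(T/n)\ge1$ and $q=h/n\le1$. Under the null instance, all signs are negative. There are at least $T/(2n)$ disjoint windows of length $n$. In one of them, the expected fraction $\alpha$ of positive guesses satisfies

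$$
\alpha\le256C_0(qT)^{-2\rho}\le(n/T)^\rho=\exp(-4h).
$$

Make the signs positive on this window, and let $\alpha'$ be the corresponding fraction under the new instance. The relative entropy between the two transcripts is at most $nq=h$. Data processing, applied to the guess at a uniformly chosen round of the window, gives

$$
h\ge\operatorname{kl}(\alpha'\|\alpha)\ge4h\alpha'-\log2 .
$$

Hence $\alpha'\le1/2$, and the regret on the window is at least $n\delta/2$. The factor $(\rho/4)^{2\rho}$ is bounded below by an absolute constant. ∎

Fix $p<2$ and take $\sigma=\mu D=G$. Our learner meets the requirement in (b) with $C_0=C_p\log^{2\rho}(2L)$. For large $T$, the static upper and lower bounds then agree up to $C_p$ throughout $L\le n\le T/L$. Part (a) shows that the full-horizon bound is optimal up to $(\log\log T)^{2\rho}$, and that the dynamic bound is optimal up to a factor of at most $L$.

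## VI. Conclusions

Unknown heavy tails do not prevent a learner from exploiting unknown curvature on unannounced intervals. One algorithm attains the optimal noise exponents for convex and strongly convex losses. For $p<2$ and $L\le n\le T/L$, it also attains the optimal interval logarithm for static comparators.

Several gaps remain. Our constants grow as $p$ approaches one or two, whereas those of [2] are uniform in $p$. At $p=2$, the strongly convex noise term is $\sigma^2L\log(2n)/\mu$, one logarithm above the bounded-noise rate. We do not know whether the $\log\log T$ term or the logarithms in the path terms are necessary. Finally, our expert pool has size of order $T\log T$, while [2] needs only $O(\log T)$ projections per round.

## Appendix A. Class sums and the base comparison

### Proof of Lemma 3.1

For a middle class,

$$
\lambda^2\bar q_\lambda=16\sigma^2(n/K)^{2/p-1}(\lambda/\lambda_*)^{2-p}.
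$$

If $p<2$, these terms decay geometrically below $\lambda_*$, and $K(n/K)^{2/p-1}=\Psi(n,K)$. If $p=2$, there are at most $1+\frac12\log_2n$ middle classes, and each has $\log(\lambda_*/\lambda)\le\log n$. This bounds the middle sum.

The terms $\lambda\bar q_\lambda=(4\sigma)^p\lambda^{1-p}$ decay geometrically for $\lambda\ge4\Gamma$. Summing above $\lambda_*$ gives $\bar\beta\le C_p\sigma(K/n)^\rho$, and hence the bound on $n\bar\beta^2$. Summing from $4\Gamma$ and adding the low classes gives $\sum_\lambda\lambda\bar q_\lambda\le C_p\Gamma$.

The low classes contribute at most $C\Gamma^2$ to $\bar Q$. Since $\Psi(n,K)\ge K\log2$, the bound on $K\bar Q$ follows. ∎

### Proof of Proposition 3.3

Let $\bar y=((\tau-1)y_t+x_t)/\tau$. The projection inequality and the variance identity give

$$
\langle\tilde g_t,\bar y-u_t\rangle\le\mu\tau\big(\|\bar y-u_t\|^2-\|y_{t+1}-u_t\|^2\big)+\frac{\|\tilde g_t\|^2}{4\mu\tau},
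$$

$$
\tau\|\bar y-u_t\|^2=(\tau-1)\|y_t-u_t\|^2+\|x_t-u_t\|^2-\frac{\tau-1}{\tau}\|x_t-y_t\|^2 .
$$

For $\tau\ge3$, also use $\langle\tilde g_t,y_t-\bar y\rangle\le\|\tilde g_t\|^2/(4\mu\tau)+\mu\|x_t-y_t\|^2/\tau$. For $\tau\le2$ we have $\tilde g_t=0$, and for $\tau=1$ we have $y_t=x_t$. In all cases,

$$
\begin{aligned}
\langle\tilde g_t,y_t-u_t\rangle\le{}&\mu(\tau-1)\|y_t-u_t\|^2-\mu\tau\|y_{t+1}-u_t\|^2\\
&+\mu\|x_t-u_t\|^2-\frac\mu3\|x_t-y_t\|^2+\frac{\|\tilde g_t\|^2}{2\mu\tau}.
\end{aligned}\tag{A.1}
$$

**Movement.** With $\delta_t=\|u_{t+1}-u_t\|$, Minkowski's inequality gives

$$
\mu\tau\,\mathbb E\|y_{t+1}-u_{t+1}\|^2\le(\Delta_t+\sqrt{\mu m}\,\delta_t)^2 .
$$

The first two terms on the right of (A.1) therefore have expected sum at most $-\Delta_e^2+2\sqrt{\mu m}P_J\max_t\Delta_t+\mu mP_J^2$.

**Energy.** A retained observation has two predecessors in its class. By (3.3) and a union bound,

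$$
\mathbb E\|\tilde g_t\|^2\le\sum_\lambda\lambda^2\bar q_\lambda\min\{1,(\tau\bar q_\lambda)^2\}.
$$

Let $p<2$. The low classes contribute at most $C\Gamma^2$. The remaining terms are proportional to $\lambda^{2-p}$ below $4\sigma\tau^{1/p}$ and to $\lambda^{2-3p}$ above it. Both series are geometric, so

$$
\mathbb E\|\tilde g_t\|^2\le C_p(G^2+\sigma^2\tau^{2/p-1}).
$$

For $p=2$, this bound is immediate from (3.1). The last term of (A.1) thus has expected sum at most $C_p[G^2\log(2m)+\sigma^2\Psi(m,1)]/\mu$.

**Discards.** At most two rounds of each class are discarded. Apply Lemmas 3.1 and 3.2 with $(n,K)=(m,1)$, $\gamma=\mu/12$, and $d_t=\|y_t-u_t\|$ on $J$. Since $d_t^2\le2\|x_t-y_t\|^2+2\|x_t-u_t\|^2$,

$$
\mathbb E\sum_{t\in J}\langle g_t-\tilde g_t,y_t-u_t\rangle\le\frac\mu6\mathbb E\sum_{t\in J}\big(\|x_t-y_t\|^2+\|x_t-u_t\|^2\big)+C_p\Big[\frac{\sigma^2\Psi(m,1)}\mu+\Gamma\Big].
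$$

Add this to the summed form of (A.1). Because $y_t$ is predictable, $g_t$ may be replaced by $v_t$ in expectation. ∎

## Appendix B. Proof of the sleeping-master theorem

For $t\le e$ write $y_t=y^\mu_{t,i}$, $d_t=\|x_t-y_t\|$, and $r_t=\langle g_t,x_t-y_t\rangle$. Set $d_t=0$ for $t>e$.

### A. Trivial ranges and relevant phases

At most $n$ summands in the theorem are nonzero, and each is at most $\min\{G,3G^2/(2\mu)\}$. This proves the claim if $K>n$ or $\mu>\Gamma T$. If $K\le n$ and $\mu<\Gamma/T$, then $Gn\le\Gamma^2/\mu$ proves it. We may therefore assume

$$
K\le n,\qquad \Gamma/T\le\mu\le\Gamma T .
$$

Label the classes using this pair $(n,K)$.

Let $b_t$ be the predictable pre-round scale. The event $b_t>2\Gamma T^4$ requires an earlier observation of norm greater than $\Gamma T^3$. Since $\mathbb E\|g_t\|\le\Gamma$, such an observation occurs with probability at most $T^{-2}$. These rounds contribute at most $G/T$ in expectation.

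On the other rounds, replace $v_t$ by $g_t$ using conditional unbiasedness. The nonvoid rounds with $b_t<\Gamma/T$ contribute at most $\Gamma$ to $\sum_tr_t$. The void ones contribute at most $\|g_t\|d_t$ each, and are included in part D.

Call a phase *relevant* if $\Gamma/T\le b\le2\Gamma T^4$. There are at most seven relevant phases.

### B. Choice of the rate

Let $\beta_{\max}$ be the largest value of $\beta$ used in a relevant phase, or zero if there is none. Put

$$
Q=\bar Q+\sum_{\text{low, middle}}\lambda^2q_\lambda^*,\qquad \beta_*=\sum_{\text{high}}\lambda q_\lambda^* .
$$

Lemmas 3.1 and 4.2, with Minkowski's inequality, give

$$
\mathbb EQ\le C\bar Q,\qquad \mathbb E\beta_*^2\le C\bar\beta^2,\qquad \mathbb E\beta_{\max}\le C_p\Gamma.\tag{B.1}
$$

Let $1/\eta$ be the least power of two that is at least $1000Q/\mu+24\beta_{\max}+\Gamma$. This rate depends on the whole sample path, and we use it only in pathwise inequalities.

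A class with a positive guess has already been observed, so it is at most $b$. Thus $\beta_{\max}\le4\Gamma T^4$. Low and middle classes are at most $4\Gamma T$, so $Q\le43\Gamma^2T^2$. Consequently

$$
\Gamma\le1/\eta\le10^5\Gamma T^4 .
$$

Both $\mu$ and $1/(4\eta)$ therefore lie in the grid of every relevant phase. In those phases, the record $k=(i,\mu,\eta)$ is active whenever $i$ is awake.

### C. The pathwise comparison

Put $h_t(\lambda)=\min\{4\eta\lambda^2d_t^2,\lambda d_t\}$, so that $\xi_{k,\lambda}\le\eta h_t(\lambda)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the updated wealth $W_k^+$ satisfies

$$
\log(W_k^+/W_k)\ge z_k-2z_k^2-2c_k .
$$

A round of a relevant phase falls into one of three cases.

- If it is void, then $z_k=0$ and $r_t\le\|g_t\|d_t$.
- If it is not void and $\eta\lambda_td_t\le1/4$, then $z_k=\eta r_t$ and $2z_k^2\le\eta h_t(\lambda_t)$.
- If it is not void and $\eta\lambda_td_t>1/4$, then $z_k=0$ and $r_t\le\lambda_td_t=h_t(\lambda_t)$.

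Therefore

$$
r_t\le\frac1\eta\log\frac{W_k^+}{W_k}+h_t(\lambda_t)+12\sum_\lambda q_\lambda^*h_t(\lambda)+\|g_t\|d_t\mathbf 1\{t\text{ void}\}.\tag{B.2}
$$

The logarithms telescope within each phase, stopped at $e$. By Lemma 4.1, their sum in a phase is at most $\log(2|\mathcal G|^2/\pi_i)\le CK$. The first term of (B.2) thus contributes at most $CK/\eta$ in total. By (B.1) and Lemma 3.1, its expectation is at most

$$
C_p\Big[\frac{G^2K+\sigma^2\Psi(n,K)}{\mu}+\Gamma K\Big].\tag{B.3}
$$

### D. Premiums, defects, and void rounds

The other three terms of (B.2) are nonnegative, so we may sum them over all rounds. Because $\eta\le\mu/(1000Q)$ and $Q\ge\bar Q$, on every path

$$
12\sum_\lambda q_\lambda^*h_t(\lambda)\le\frac{48\mu}{1000}d_t^2+12\beta_*d_t,
$$

$$
h_t(\lambda_t)\le\frac{4\mu d_t^2}{1000\bar Q}\lambda_t^2\mathbf 1\{\lambda_t\text{ low or middle}\}+d_t\lambda_t\mathbf 1\{\lambda_t\text{ high}\}.
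$$

The second bound no longer involves the random rate. By (3.3), its conditional expectation is at most $4\mu d_t^2/1000+\bar\beta d_t$.

At most $n$ distances are nonzero, so

$$
(12\beta_*+\bar\beta)\sum_td_t\le\frac\mu{18}\sum_td_t^2+\frac{Cn(\beta_*^2+\bar\beta^2)}{\mu}.
$$

Since $52/1000\le1/18$, (B.1) and Lemma 3.1 bound the expected sum of the second and third terms of (B.2) by

$$
\frac\mu9\,\mathbb E\sum_td_t^2+\frac{C_p\sigma^2\Psi(n,K)}{\mu}.\tag{B.4}
$$

Let $k_\lambda$ be the expected number of void rounds of class $\lambda$. Lemmas 4.1 and 4.2 and Jensen's inequality give

$$
k_\lambda\le C\big[\log(2L)+\log(1+T\bar q_\lambda)\big].
$$

This is at most $CL$ for a low class. For a middle class, $T\bar q_\lambda=(TK/n)(\lambda_*/\lambda)^p$, so $K\ge K_n$ implies $k_\lambda\le C[K+\log(\lambda_*/\lambda)]$. Lemma 3.2 with $\gamma=\mu/18$, followed by Lemma 3.1, now yields

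$$
\mathbb E\sum_{t\text{ void}}\|g_t\|d_t\le\frac\mu{18}\mathbb E\sum_td_t^2+C\Gamma L+\frac{C_p\sigma^2\Psi(n,K)}{\mu}.\tag{B.5}
$$

Add (B.3)–(B.5) and the $O(\Gamma)$ contribution from part A. The coefficients of $\mathbb E\sum_td_t^2$ sum to $\mu/6$, which proves Theorem 4.3. ∎
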